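# The Square-Root Price of Joint Multimodal Disentanglement

Claude

*Autonomous unpublished manuscript*

## Abstract

Shared and unique representations of multimodal data can be learned one after the other, or together through a single objective. Rizou, Frossard and Thanou (2026) proved that their joint objective loses at most $2(1+\lambda)\delta_c$ against the ideal step-by-step procedure, where $\delta_c$ is the information missed by the shared representations. This bound typically grows linearly with the number $n$ of latent factors. We show that for independent factors the loss obeys a square-root law: it is $O(\sqrt{\delta_c\log n}+\log n)$, and also $O(\sqrt n)$. For weakly dependent factors it is $O(\sqrt{n\log n})$. For regular i.i.d. factors we determine the exact coefficient of $\sqrt n$, with a converse that covers arbitrary encoders. We also show that the linear bound is attained by a source with global dependence, so a structural hypothesis is necessary. Finally, when minimum necessary information is attainable, the joint and step-by-step problems have identical solutions for all positive weights.

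## 1 Introduction

A useful multimodal representation should tell us which information two modalities have in common and which belongs to only one of them. Information theory makes this goal precise. The Minimum Necessary Information (MNI) criterion of Fischer (2020) describes a perfect shared representation. Wang et al. (2025) treat sources for which no such representation exists. They first learn the shared parts, which miss an amount $\delta_c$ of information, and then learn the unique parts.

To handle many modalities, Rizou et al. (2026) replace the two steps by one objective $\mathcal J$ per modality pair. A weight $\alpha$ multiplies its shared terms, and a weight $\lambda$ penalizes overlap. They prove two theorems. If MNI is attainable and $\alpha\ge\lambda$, each step-by-step solution $\theta^*$ maximizes $\mathcal J$. If MNI is unattainable, a joint maximizer $\hat\theta$ satisfies
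$$\mathcal J(\hat\theta)\ \ge\ \mathcal J^o(\theta^*)-2(1+\lambda)\delta_c,\tag{1}$$
where $\mathcal J^o(\theta^*)$ is the ideal step-by-step value. To our knowledge, these are the strongest guarantees available for this objective.

However, $\delta_c$ accumulates over latent factors. With many imperfectly shared factors, the error in (1) has the same order as the objective itself. This leads to the question:

*How much does joint learning actually lose?*

We show that the loss is governed by fluctuations of an information density, and we compute these fluctuations. We make four contributions.

- **Exact equivalence under MNI.** We remove the condition $\alpha\ge\lambda$ and prove the converse inclusion (Theorem 1).
- **A square-root law.** For independent factors, $\delta_c$ in (1) can be replaced by $\sqrt{\delta_c}$, up to logarithms (Theorem 2). An $O(\sqrt{n\log n})$ bound holds under weak dependence (Theorem 3).
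- **The exact constant.** For regular i.i.d. factors, we find the $\sqrt n$ term of the optimum, and the overlap and reconstruction error of every maximizer (Theorem 4).
- **Necessity of structure.** No bound that depends only on $\delta_c$ and the weights improves the coefficient in (1) (Theorem 5).

## 2 Problem formulation

The objective for many modalities is an average over pairs, each with its own representations. We therefore fix one pair $(X,Y)$ with finite alphabets. An *encoder* of $X$ is a finite random variable generated from $X$ by a channel. Different encoders use independent randomness, as in Lemma 1 of Rizou et al. Logarithms are natural, and $\alpha,\beta,\lambda>0$ are arbitrary.

Let $U,S$ be the unique and shared encoders of $X$, and $U',T$ those of $Y$. In the notation of Rizou et al., $\theta=(U,U',S,T)=(u_{ij},u_{ji},s_{ij},s_{ji})$. **A prime on a quantity means that the two modalities are exchanged.** Put
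$$L(T)=I(T;X)-\beta I(T;Y|X)=(1+\beta)I(T;X)-\beta I(T;Y),\qquad L_*=\max_T L(T).$$

**Definition 2.1 (Joint and step-by-step solutions).** A *joint solution* $\hat\theta$ maximizes
$$\mathcal J(\theta)=\alpha\big(L(T)+L'(S)\big)+I(U,T;X)-\lambda I(U;T)+I(U',S;Y)-\lambda I(U';S).$$
In a *step-by-step solution* $\theta^*$, the encoders $T^*,S^*$ maximize $L,L'$. The unique encoders then maximize
$$I(U,Y;X)-\lambda I(U;S^*)\qquad\text{and}\qquad I(U',X;Y)-\lambda I(U';T^*).$$
The value $\mathcal J^o(\theta^*)$ is $\alpha(L_*+L'_*)$ plus these two maxima. We take the smallest admissible information gap,
$$\delta_c=\max\{I(X;Y|S^*),\,I(X;Y|T^*)\}.$$
MNI is *attainable* if some encoder $S$ of $X$ has $I(S;X)=I(S;Y)=I(X;Y)$.

**Definition 2.2 (Ceiling and defect).** The *ceiling* is $\bar{\mathcal J}=H(X)+H(Y)+\alpha(L_*+L'_*)$. The *defect* of $(U,T)$ is
$$\mathcal E(U,T)=\alpha\big(L_*-L(T)\big)+H(X|U,T)+\lambda I(U;T),\qquad \Gamma=\min_{U,T}\mathcal E(U,T).$$

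Its three nonnegative terms measure suboptimality of the shared encoder, reconstruction error and overlap. Write $G(A,B)=\min_U\,[H(X|U,A)+\lambda I(U;B)]$, with the minimum over encoders of $X$. The definitions give
$$\mathcal J(\theta)=\bar{\mathcal J}-\mathcal E(U,T)-\mathcal E'(U',S),\qquad \mathcal J^o(\theta^*)=\bar{\mathcal J}-G(Y,S^*)-G'(X,T^*).\tag{2}$$
In particular, $\mathcal J^o(\theta^*)-\mathcal J(\hat\theta)\le\Gamma+\Gamma'$.

**Definition 2.3 (Factor source).** The pair $(X,Y)$ is an *$(n,K)$-factor source*, $K\ge2$, if after an invertible transformation of each modality we have $X=(X_1,\dots,X_n)$ and $Y=(Y_1,\dots,Y_n)$, where the pairs $(X_k,Y_k)$ are independent and each coordinate takes at most $K$ values.

The transformations are arbitrary, and the factors need not be identically distributed.

**Problem statement.** Determine the loss $\mathcal J^o(\theta^*)-\mathcal J(\hat\theta)$ and the defects of joint solutions.

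## 3 From information gaps to fluctuations

### 3.1 Mechanism overview

Write $\iota(X;T)=\log\frac{p(X|T)}{p(X)}$. Suppose $U$ hides $X$ in a random list of about $e^{r(X)}$ candidates. If $\iota>r$, then $U$ overlaps with $T$ by about $\iota-r$. If $\iota<r$, then about $r-\iota$ is missing from the reconstruction. The encoder can match $r$ to the mean of $\iota$, so it pays only for fluctuations that it cannot predict from $X$. Under joint optimization, the shared encoder can also cancel the fluctuations visible from $(Y,T)$. What remains determines the constant in Theorem 4.

### 3.2 Optimality guarantees

**Theorem 1** (*Equivalence under attainable MNI*). If MNI is attainable, then for all $\alpha,\beta,\lambda>0$ the joint solutions are exactly the step-by-step solutions, and $\Gamma=\Gamma'=0$.

*Proof.* Appendix C.1.

The next result makes no assumption about MNI.

**Theorem 2** (*Square-root near-optimality*). Let $(X,Y)$ be an $(n,K)$-factor source, and put $\Lambda=2+2\log(nK)$. For every joint solution $\hat\theta$ and every step-by-step solution $\theta^*$,
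$$\mathcal J(\hat\theta)\ \ge\ \mathcal J^o(\theta^*)-3(1+\lambda)\sqrt{\Lambda\,\delta_c}-\frac{2(1+\lambda)^2}{\min(1,\lambda)}\,\Lambda.\tag{3}$$
Moreover,
$$\Gamma+\Gamma'\ \le\ (1+\lambda)\big((2+\log K)\sqrt n+2\big).\tag{4}$$

For fixed $\lambda$, the error in (3) is of smaller order than that in (1) whenever $\delta_c/\log(nK)\to\infty$. Bound (4) controls the representations as well as the value: all three terms of each defect vanish per factor.

**Dependent factors.** Independence can be replaced by concentration. Let $d_H$ be Hamming distance and $\mathcal W$ the associated Wasserstein-1 distance. Call a strictly positive law of two length-$n$ strings *$\kappa$-weakly dependent* if the following hold, and also hold with $X$ and $Y$ exchanged.

- **(W1)** For each $y$, the map $x\mapsto\log p(y|x)$ is $\kappa$-Lipschitz.
- **(W2)** $\mathcal W(\nu,P_Y)\le\kappa\sqrt{nD(\nu\|P_Y)}$ for every law $\nu$.
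- **(W3)** $\mathcal W(P_{X|y},P_{X|\tilde y})\le\kappa\, d_H(y,\tilde y)$, and $\operatorname{Var}(f(X)|Y=y)\le\kappa n$ for every 1-Lipschitz $f$.

These are the usual concentration properties of bounded Gibbs interactions whose Dobrushin matrix has row and column sums bounded away from 1 from below (Föllmer, 1982; Bobkov and Götze, 1999; Külske, 2003). Our proof uses only (W1)–(W3).

**Theorem 3** (*Near-optimality under weak dependence*). For a $\kappa$-weakly dependent source with $n\ge2$,
$$\mathcal J^o(\theta^*)-\mathcal J(\hat\theta)\le\Gamma+\Gamma'\le C\sqrt{n\log n},$$
where $C$ depends only on $\kappa,\alpha,\beta,\lambda$.

*Proofs of Theorems 2 and 3.* Appendices C.2 and C.3.

### 3.3 Tightness

Let the factors be $n$ i.i.d. copies of $(X_0,Y_0)\sim p$, with $p(x,y)>0$ for all $x,y$. Let $T_0$ be an optimal shared encoder of $Y_0$, with value $L_0$. Call $T_0$ *unique* if it is the only optimizer when encoders are identified with the laws of their posteriors $P(Y_0=\cdot\,|T_0)$. Define
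$$\sigma^2=\min_{a,b}\ \mathbb E\big[\big(\iota(X_0;T_0)-a(X_0)-b(Y_0,T_0)\big)^2\big].\tag{5}$$
Define $S_0$ and $\sigma'$ symmetrically. Let $\zeta$ be standard normal with density $\varphi$. Define $z_\lambda$ by $P(\zeta>z_\lambda)=1/(1+\lambda)$, and put $c_\lambda=(1+\lambda)\varphi(z_\lambda)$.

**Theorem 4** (*Exact second-order loss*). Fix $p,\alpha,\beta,\lambda$ and let $n\to\infty$.

(a) If $L_0=0$, then $\Gamma=0$. Otherwise $\Gamma=\Theta(\sqrt n)$.

(b) If $T_0$ is unique, then $\Gamma=c_\lambda\sigma\sqrt n+o(\sqrt n)$. Every sequence of joint solutions has $L_*-L(\hat T)=o(\sqrt n)$ and
$$\frac{I(\hat U;\hat T)}{\sqrt n}\to\sigma\,\mathbb E(\zeta-z_\lambda)_+,\qquad \frac{H(X|\hat U,\hat T)}{\sqrt n}\to\sigma\,\mathbb E(z_\lambda-\zeta)_+.$$

(c) Suppose $S_0,T_0$ are unique and $\max\{I(X_0;S_0),I(Y_0;T_0)\}<I(X_0;Y_0)$. Then $\delta_c$ is a positive constant times $n$, while
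$$\mathcal J^o(\theta^*)-\mathcal J(\hat\theta)=c_\lambda(\sigma+\sigma')\sqrt n+o(\sqrt n).$$

The coefficient does not depend on $\alpha$. Our last theorem explains why Theorems 2 and 3 involve the structure of the source.

**Theorem 5** (*Linear loss without structure*). For all $\alpha,\beta,\lambda>0$ there are finite sources with $\delta_c\to\infty$ and
$$\mathcal J^o(\theta^*)-\mathcal J(\hat\theta)\ge2(1+\lambda)\delta_c-O(1).$$

These sources have $n=1$ and $\delta_c=\Theta(\log K)$. Hence $\Lambda$ in (3) cannot be replaced by $o(\log K)$.

*Proofs of Theorems 4 and 5.* Appendices C.4 and C.5.

## 4 A worked example

Let $X_0,Y_0$ be uniform signs with $\mathbb EX_0Y_0=\rho\in(0,1)$, and let $\beta<\rho^2/(1-\rho^2)$. Put $h(\tau)=\int_0^\tau\operatorname{artanh}u\,du$. A posterior of $Y_0$ with mean $\tau$ contributes $(1+\beta)h(\rho\tau)-\beta h(\tau)$ to $L$.

The ratio $\operatorname{artanh}(\rho\tau)/\operatorname{artanh}\tau$ decreases strictly from $\rho$ to $0$ on $(0,1)$, as a comparison of power series shows. So the contribution has exactly two maximizers $\pm\tau$, where $\tau>0$ solves
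$$(1+\beta)\rho\operatorname{artanh}(\rho\tau)=\beta\operatorname{artanh}\tau.$$
Thus $T_0$ is unique: it is the binary symmetric encoder with $\mathbb EY_0T_0=\tau$. The residual in (5) is $\operatorname{artanh}(\rho\tau)\,T_0(X_0-\rho Y_0)$, so
$$\sigma=\sigma'=\sqrt{1-\rho^2}\,\operatorname{artanh}(\rho\tau).$$

Part (c) applies when $\tau<\rho$. For $\rho=0.8$, $\tau=0.5$ (that is, $\beta\approx1.61$) and $\lambda=1$, inequality (1) allows a loss of about $1.14\,n$. The true loss is asymptotically about $0.406\sqrt n$.

## 5 Limitations and future directions

Like (1), our results concern the population objective over unrestricted encoders. They do not cover neural parametrizations, surrogate losses or finite samples. The exact constant requires positivity and uniqueness; without uniqueness we obtain only the order. We do not know whether the logarithm in Theorem 3 is necessary.

## 6 Conclusion

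Joint and step-by-step disentanglement coincide whenever MNI is attainable. Beyond that case, the known linear bound is sharp for arbitrary sources, but it has the wrong order for sources with many independent or weakly dependent factors. For regular i.i.d. factors, the exact cost comes from the part of the information density that neither modality's encoder can compensate for.

## References

- M. Berta, H.-C. Cheng, M. Tomamichel (2026). Second-order expansion of privacy amplification under f-divergence criteria. arXiv:2609.11794.
- S. Bobkov, F. Götze (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.*
- S. E. Coban, Y. Shkel, E. Telatar (2026). Structure and complexity of perfect functional representations. arXiv:2611.25094.
- I. Csiszár, J. Körner (2011). *Information Theory*, 2nd ed. Cambridge.
- I. Fischer (2020). The conditional entropy bottleneck. *Entropy*.
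- H. Föllmer (1982). A covariance estimate for Gibbs measures. *J. Funct. Anal.*
- T. S. Han (2003). *Information-Spectrum Methods in Information Theory*. Springer.
- M. Hayashi, V. Tan (2017). Equivocations, exponents and second-order coding rates under various Rényi information measures. arXiv:1504.02536.
- V. Kostina, S. Verdú (2016). Nonasymptotic noisy lossy source coding. arXiv:1401.5125.
- C. Külske (2003). Concentration inequalities for functions of Gibbs fields with application to diffraction and random Gibbs measures. *Comm. Math. Phys.*
- C. T. Li, V. Anantharam (2021). A unified framework for one-shot achievability via the Poisson matching lemma. *IEEE Trans. Inf. Theory*.
- C. T. Li, A. El Gamal (2018). Strong functional representation lemma and applications to coding theorems. arXiv:1701.02827.
- X. Li, C. T. Li (2025). New second-order achievability bounds for coding with side information via type deviation convergence. Preprint.
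- A. Makhdoumi, S. Salamatian, N. Fawaz, M. Médard (2014). From the information bottleneck to the privacy funnel. *ITW*.
- K. Marton (1986). A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory*.
- D. McLeish (1974). Dependent central limit theorems and invariance principles. *Ann. Probab.*
- Y. Polyanskiy, Y. Wu (2017). Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*. Springer.
- V. Rizou, P. Frossard, D. Thanou (2026). RePercENT: Scaling disentangled representation learning beyond two modalities. arXiv:2606.05109.
- H. Vo, M. Martínez-García, J. Fischer, I. Valera (2026). Aligned, yet distinct: Shared-private factorization of multimodal representations with formal guarantees. arXiv:2611.36054.
- C. Wang et al. (2025). An information criterion for controlled disentanglement of multimodal data. *ICLR*; arXiv:2410.23996.
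- H. Witsenhausen (1975). On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.*
- H. Witsenhausen, A. Wyner (1975). A conditional entropy bound for a pair of discrete random variables. *IEEE Trans. Inf. Theory*.
- A. Zamani, T. Oechtering, M. Skoglund (2024). On the privacy-utility trade-off with and without direct access to the private data. *IEEE Trans. Inf. Theory*.

## Appendix A. Supplementary related work

The closest results are those of Rizou et al. (2026), which build on Wang et al. (2025). Vo et al. (2026) prove identifiability for a different objective, assuming an exactly shared latent variable.

For a fixed shared encoder, choosing $U$ is a privacy funnel problem (Makhdoumi et al., 2014). A zero-cost solution is known to exist when common information equals mutual information (Zamani et al., 2024; Coban et al., 2026). Theorem 1 combines this fact with the double Markov lemma (Csiszár and Körner, 2011). Lemma 1 below is a tool for which we claim no novelty. It follows the information-spectrum method (Han, 2003) and the Poisson constructions of Li and El Gamal (2018) and Li and Anantharam (2021).

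Second-order formulas are known for hashing against fixed side information (Hayashi and Tan, 2017; Berta et al., 2026), and for noisy source coding under an excess-distortion criterion (Kostina and Verdú, 2016). In Theorem 4 the side information $T$ is itself optimized over all $n$-letter channels. The main new step is a central limit theorem valid for every nearly optimal $T$.

That step uses the complex products of McLeish (1974) and a coordinatewise comparison with erasure channels, as in Polyanskiy and Wu (2017). Adapting an encoder to empirical fluctuations is related to the method of Li and Li (2025). Theorem 3 uses the coupling method of Marton (1986).

## Appendix B. Information theory background

Write $\iota(X;A|B)=\log\frac{p(X|A,B)}{p(X|B)}$ and $z_\pm=\max(\pm z,0)$. The superscripts $<k$, $>k$ and $-k$ select the coordinates before $k$, after $k$ and other than $k$. Besides Pinsker's inequality, we use the following facts.

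**(F1) Log-likelihood ratios.** If $\mathbb Ee^{-D}\le1$, then $\mathbb ED\ge0$, $\mathbb ED_-\le1/e$ and $\mathbb E|D|\le\mathbb ED+1$. This follows from Jensen's inequality and $z\le e^{z-1}$. It applies to every information density, conditional or not.

**(F2) Support lemma** (Csiszár and Körner, 2011). Any output of a channel from $X$ can be replaced by one with at most $|\mathcal X|$ values, preserving the average of a given continuous function of the posterior. With compactness, this shows that all optima in Section 2 are attained.

**(F3) Efron–Stein.** If $F$ is a function of independent variables and $F_k$ does not depend on the $k$th, then $\operatorname{Var}F\le\sum_k\mathbb E(F-F_k)^2$.

**(F4) Maximal correlation** (Witsenhausen, 1975). The least $\varrho^2$ such that $\operatorname{Var}\mathbb E[f(Y)|X]\le\varrho^2\operatorname{Var}f(Y)$ for all $f$ is symmetric in $X,Y$, and is unchanged by taking i.i.d. products.

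**(F5) Chain rule** (cf. Witsenhausen and Wyner, 1975). For independent factors and any encoder $T$ of $Y$, the variable $T_k=(T,Y^{<k})$ is an encoder of $Y_k$, and
$$I(Y;T)=\sum_kI(Y_k;T_k),\qquad I(X;T)=\sum_k\big[I(X_k;T_k)-I(X_k;Y^{<k}|T,X^{<k})\big].$$

## Appendix C. Proofs

We start with a lemma that eliminates the unique encoder. Define
$$\Phi(A,B)=\inf_r\ \mathbb E\big[(r(X)-\iota(X;A))_++\lambda(\iota(X;B)-r(X))_+\big].$$
The infimum is unchanged if $r$ may also use randomness independent of $(A,B)$ given $X$. With $\psi(z)=\lambda z_++z_-$, write
$$\Phi(T)=\Phi(T,T)=\inf_r\mathbb E\,\psi(\iota(X;T)-r(X)).$$

**Lemma 1.** $\ \Phi(A,B)-(1+\lambda)/e\le G(A,B)\le\Phi(A,B)+(1+\lambda)\log2$.

*Proof.* Given $U$, take $r=-\log p(X|U)$. Since $U-X-A$ is a Markov chain,
$$\iota(X;A)-r=\iota(U;A)+\log p(X|U,A),$$
and likewise for $B$. Hence
$$(r-\iota(X;A))_+\le-\log p(X|U,A)+\iota(U;A)_-,\qquad(\iota(X;B)-r)_+\le\iota(U;B)_+.$$
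Taking expectations and using (F1) gives the lower bound.

Conversely, fix $r$. Let $N=(N_x)$ be independent Poisson variables with means $\mu(x)=p(x)e^{r(x)}$, independent of everything else, and let $Q$ be their law. Put $U=N+\mathbf 1_X$ and $w_a(x)=p(x|a)/\mu(x)$. Then $P(x,u|a)=Q(u)\,u_x\,w_a(x)$.

The sum $\Sigma_A=\sum_xU_xw_A(x)$ has conditional mean $w_A(X)+1$ given $(X,A)$. Also $P(X|U,A)\ge w_A(X)/\Sigma_A$ and $P(U|B)=Q(U)\Sigma_B$. Jensen's inequality gives
$$H(X|U,A)\le\mathbb E\log\big(1+e^{r(X)-\iota(X;A)}\big),\qquad I(U;B)\le\mathbb E\log\Sigma_B\le\mathbb E\log\big(1+e^{\iota(X;B)-r(X)}\big).$$
Use $\log(1+e^z)\le z_++\log2$, and make $U$ finite by (F2). ∎

In particular, for every $T$,
$$\Gamma\le\alpha(L_*-L(T))+\Phi(T)+(1+\lambda)\log2.\tag{6}$$

### C.1 Proof of Theorem 1

Let $S$ attain MNI. Both $S-X-Y$ and $S-Y-X$ are Markov chains, so $W=P(S=\cdot\,|X)=P(S=\cdot\,|Y)$ is a function of each modality. Furthermore,
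$$I(X;Y)=I(S;X)=I(S;W)\le H(W)\le I(X;Y).$$
Thus $H(W)=I(X;Y)$, the modalities are independent given $W$, and $L_*=L'_*=H(W)$.

Any maximizer $T$ of $L$ has $I(T;X)=I(T;Y)=H(W)$. Since $I(T;X)=I(T;W)$, the encoder $T$ determines $W$ and is independent of $(X,Y)$ given $W$. The same holds for any maximizer $S$ of $L'$. For such $S,T$ and every $U$,
$$H(X|U,T)+\lambda I(U;T)=H(X|U,W)+\lambda I(U;W)=H(X|U,Y)+\lambda I(U;S).\tag{7}$$

This cost can be made zero. Take $U=(U_w)_w$, where $U_W=X$ and the other entries are independent draws from $P(X=\cdot\,|W=w)$. Then $U$ is independent of $W$, and $(U,W)$ determines $X$.

Hence $\Gamma=\Gamma'=0$. By (2), $\theta$ is a joint solution exactly when $S,T$ are optimal and both (7) and its primed version vanish. By (7), the same conditions characterize step-by-step solutions. ∎

### C.2 Proof of Theorem 2

Apply the channels $Y_k\to(T^*,Y^{<k})$ independently to the coordinates, obtaining a product encoder $T$. By (F5), $I(Y;T)=I(Y;T^*)$ and $I(X;T)\ge I(X;T^*)$. Optimality of $T^*$ forces equality, so $T$ is optimal too. Construct $S$ from $S^*$ in the same way. For a centered variable $Z$ we have
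$$\mathbb E\psi(Z)=\tfrac{1+\lambda}2\,\mathbb E|Z|\le\tfrac{1+\lambda}2\sqrt{\operatorname{Var}Z}.\tag{8}$$

**Proof of (4).** For any variable $B$,
$$P(-\log p(X_k|B)>u)\le Ke^{-u}.\tag{9}$$
Integration gives $\mathbb E\log^2p(X_k|B)\le(2+\log K)^2$. Choose $r(x)=-\log p(x)-H(X|T)$. Then $\iota(X;T)-r(X)$ is a centered sum of $n$ independent terms, each of variance at most $(2+\log K)^2$. Apply (6) and (8), and add the primed bound.

**Proof of (3).** We first prove a variance estimate. Let $D=\sum_kD_k$ be a sum of independent densities $D_k=\iota(X_k;A_k|B_k)$, and put $M=2\log(nK)$. For $z\le M$,
$$z^2\le(2+M)(z-1+e^{-z}).$$
For $z\le0$ this follows from Taylor's formula, and for $z\ge0$ from $e^{-z}\ge(2-z)/(2+z)$. Since $D_k\le-\log p(X_k|B_k)$, (9) gives
$$\mathbb E[D_k^2;D_k>M]\le Ke^{-M}(M^2+2M+2).$$
Using $\mathbb Ee^{-D_k}\le1$ and summing over $k$,
$$\operatorname{Var}D\le\Lambda\,\mathbb ED+e^{-M/2}(M^2+2M+2)\le\Lambda\,\mathbb ED+4.\tag{10}$$

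Next, we have the identity
$$\iota(X;T)-\iota(X;S)=\iota(X;Y|S)-\iota(X;Y|T)-\iota(X;S|Y).$$
Put $v=(I(X;S^*)-I(X;Y))_+$. Each density on the right satisfies (10), and their means are at most $\delta_c$, $\delta_c$ and $\delta_c+v$. Take the randomized threshold $r=\iota(X;S)+I(X;T)-I(X;S)$. By (6) and (8),
$$\Gamma\le\tfrac{1+\lambda}2\big(3\sqrt{\Lambda\delta_c}+\sqrt{\Lambda v}\big)+4(1+\lambda).$$

The step-by-step procedure also pays for $v$. Indeed, for every $U$,
$$I(X;S^*)\le I(U;S^*)+H(X|U)\le I(U;S^*)+H(X|U,Y)+I(X;Y).$$
Hence $G(Y,S^*)\ge\min(1,\lambda)\,v$. Subtracting and maximizing over $v\ge0$ gives
$$\Gamma-G(Y,S^*)\le\tfrac32(1+\lambda)\sqrt{\Lambda\delta_c}+4(1+\lambda)+\frac{(1+\lambda)^2\Lambda}{16\min(1,\lambda)}.$$
Add the primed bound and use (2). Since $\Lambda\ge3$ and $1+\lambda\ge2\min(1,\lambda)$, this yields (3). ∎

### C.3 Proof of Theorem 3

Let $T$ maximize $L$, and put $g_t(x)=\log\frac{P(x|T=t)}{p(x)}$. By (W1), $g_t$ is $\kappa$-Lipschitz. Since $\sum_xp(x)e^{g_t(x)}=1$, we also have $|g_t|\le\kappa n$. By (W3), $m(y,t)=\mathbb E[g_t(X)|Y=y]$ is $\kappa^2$-Lipschitz in $y$.

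Let $J=\lfloor m(Y,T)\rfloor$. Then $H(J)=O(\log n)$ and $\mathbb EJ\ge I(X;T)-1$. Brackets $\langle\cdot\rangle$ will denote averages over $j\sim P_J$.

For each $j$, construct an encoder $T^j$ of $Y$ as follows. Draw $\tilde Y\sim P_{Y|J=j}$ from $Y$ through an optimal coupling. Then draw $T^j$ from $P_{T|Y=\tilde Y,J=j}$. By (W2), the coupling cost satisfies $w_j\le\kappa\sqrt{n\log(1/P_J(j))}$. Since $m(\tilde Y,T^j)\in[j,j+1)$, (W3) gives
$$\varepsilon_j:=\mathbb E|g_{T^j}(X)-j|\le1+\kappa^2w_j+\kappa^{3/2}\sqrt n.$$
By Jensen's inequality, $\langle\varepsilon_j\rangle=O(\sqrt{n\log n})$.

The variable $D_j=\iota(X;T^j)-g_{T^j}(X)$ has $\mathbb Ee^{-D_j}\le1$. Let $d_j\ge0$ be its mean. Then $I(X;T^j)\ge j-\varepsilon_j+d_j$. By data processing,
$$\langle I(Y;T^j)\rangle\le I(Y;T|J)\le I(Y;T)+H(J).$$
Consequently,
$$L_*\ge\langle L(T^j)\rangle\ge L_*+(1+\beta)\langle d_j\rangle-O(\sqrt{n\log n}).$$
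So both $\langle d_j\rangle$ and $\langle L_*-L(T^j)\rangle$ are $O(\sqrt{n\log n})$. Taking $r=j$ and using (F1) gives $\Phi(T^j)\le(1+\lambda)(\varepsilon_j+d_j+1)$. Average (6) over $j$, and argue symmetrically for $\Gamma'$. ∎

### C.4 Proof of Theorem 4

By (F5), $L_*=nL_0$, and the deficit of any encoder $T$ is
$$d:=L_*-L(T)=\sum_k\big(L_0-L(T_k)\big)+(1+\beta)\sum_kI(X_k;Y^{<k}|T,X^{<k}).\tag{11}$$
Here $L(T_k)$ is computed for the pair $(X_k,Y_k)$, and all summands are nonnegative. Write $Z=(Y,T)$. Given $Z$, the $X_k$ are independent with laws $p(\cdot|Y_k)$.

#### Part (a)

If $L_0=0$, take $T$ constant and $U=X$. Otherwise the upper bound is (4), and we prove the lower bound.

Let $A=\sum_k\iota(X_k;T_k)$ and
$$D=A-\iota(X;T)=\sum_k\log\frac{P(X_k|T_k)}{P(X_k|T,X^{<k})}.$$
Successive conditioning on $(T,X^{<k},Y^{<k})$ gives $\mathbb Ee^{-D}=1$. By (11) and (F1), $\mathbb E|D|\le d+1$.

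The function $f(x,y)=1-p(x)p(y)/p(x,y)$ has mean zero given either argument. Therefore
$$\xi=\operatorname{Im}\prod_k\big(1+\mathrm if(X_k,Y_k)/\sqrt n\big)$$
has $\mathbb E[\xi|X]=0$ and $|\xi|\le C:=e^{\|f\|_\infty^2/2}$. Conditioning on $Z$ to compute $\mathbb E[\xi A]$, we obtain for every $r$
$$\mathbb E[\xi(A-r(X))]=\frac1{\sqrt n}\sum_k\mathbb E[f(X_k,Y_k)\,\iota(X_k;T_k)]\ge\frac1{\sqrt n}\sum_kI(X_k;T_k)\ge\frac{nL_0-d}{\sqrt n}.$$
The first inequality uses $p(x|y)f(x,y)=p(x|y)-p(x)$ and $\sum_xp(x)\log\frac{P(x|T_k)}{p(x)}\le0$. Thus
$$C\big(\mathbb E|\iota(X;T)-r(X)|+d+1\big)\ge\sqrt nL_0-d/\sqrt n.$$
Since $\psi(z)\ge\min(1,\lambda)|z|$, we get $\alpha d+\Phi(T)=\Omega(\sqrt n)$ uniformly in $T$. Lemma 1 proves (a).

#### Part (b): single-letter preliminaries

If $L_0=0$, uniqueness makes $T_0$ constant and $\sigma=\Gamma=0$. Assume $L_0>0$.

The value $L$ is a continuous linear functional of the law of the posterior. These laws form a compact convex set, namely those with barycenter $p_Y$. Its extreme points have finitely many, linearly independent atoms. The maximizers form a compact face, so uniqueness makes this face a single extreme point. Denote its atoms by $q_t$ and its weights by $\pi_t$. Put
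$$\bar q_t(x)=\sum_yq_t(y)p(x|y),\qquad g_t(x)=\log\frac{\bar q_t(x)}{p(x)},\qquad I_0=I(Y_0;T_0).$$

Let $T^s$ be the encoder with weights $\pi_t$ and posteriors $q_t+s(q_t-p_Y)$. It is defined for $s\in[-1,0]$. If some $q_t(y)$ were zero, a small negative $s$ would reduce $I(Y_0;T^s)$ by order $|s|\log(1/|s|)$, while changing $I(X_0;T^s)$ by $O(|s|)$. This contradicts optimality.

Hence $T^s$ is defined and smooth for $|s|\le s_0$, for some $s_0>0$, and $L(T^s)=L_0-O(s^2)$. The function $j(s)=I(X_0;T^s)$ is convex with $j(-1)=0<j(0)$. Its slope $\gamma$ at zero is therefore positive.

Take minimizers $a,b$ in (5), normalized so that $\mathbb Eb=0$, and write
$$g_t(x)=a(x)+b(y,t)+e(x,y,t).$$
Under the single-letter law, $\mathbb E[e|X_0]=0$, $\mathbb E[e|Y_0,T_0]=0$ and $\mathbb Ee^2=\sigma^2$. Direct integration gives
$$c_\lambda=\mathbb E\psi(\zeta-z_\lambda)=\min_u\mathbb E\psi(\zeta-u).$$

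#### Part (b): upper bound

Put $m=\lceil n^{2/3}\rceil$. Encode the first $n-m$ coordinates independently by $T_0$, with outputs $t_k$. Let $B=\sum_{k\le n-m}b(Y_k,t_k)$. Set $s=-B/(\gamma m)$ if this lies in $[-s_0,s_0]$, and $s=0$ otherwise. Encode the remaining coordinates independently by $T^s$, and output $T=(s,t_1,\dots,t_n)$.

The number $s$ is a function of a joint type, so $H(s)=O(\log n)$. Since $\mathbb EB^2=O(n)$, both $m\,\mathbb Es^2$ and $\mathbb E[|B|;|B|>\gamma ms_0]$ are $O(n^{1/3})$.

Given $s$, the second block is i.i.d. and independent of the first. For either modality, the information density is therefore the sum of the single-letter densities and one extra term. That term is the conditional information density between the first block and $s$, given $t_1,\dots,t_{n-m}$. By (F1), its $L^1$ norm is at most $H(s)+1$. It follows that $L_*-L(T)=O(n^{1/3})$.

Up to errors of $L^1$ norm $O(n^{1/3})$, the second block contributes $mj(s)$, and hence $mj(0)-B$, to $\iota(X;T)$. This cancels the $b$-terms of the first block:
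$$\iota(X;T)=mj(0)+\sum_{k\le n-m}a(X_k)+\sum_{k\le n-m}e(X_k,Y_k,t_k)+O_{L^1}(n^{1/3}).$$
Choose $r(X)=mj(0)+\sum_{k\le n-m}a(X_k)+\sigma z_\lambda\sqrt n$. The central limit theorem and uniform integrability give $\Phi(T)\le c_\lambda\sigma\sqrt n+o(\sqrt n)$. By (6), the same bound holds for $\Gamma$.

#### Part (b): lower bound

We prove that every sequence of encoders with $d=o(n)$ satisfies
$$\liminf_n\ \Phi(T)/\sqrt n\ge c_\lambda\sigma.\tag{12}$$
We may assume $\sigma>0$. For random vectors, write $A_k\approx B_k$ if $\frac1n\sum_k\mathbb E|A_k-B_k|^2\to0$.

**Step 1: the posteriors stabilize.** Let $Q_k=P(Y_k=\cdot\,|T_k)$, and let $t_k$ index an atom nearest to $Q_k$. Thus $t_k$ is a function of $T_k$.

By compactness and uniqueness, single-letter posterior laws whose values tend to $L_0$ converge weakly to the optimal law. Hence (11) and Markov's inequality give
$$Q_k\approx q_{t_k},\qquad\sum_k|I(Y_k;T_k)-I_0|=o(n).$$
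The error bound depends on $T$ only through $d$, and (11) holds for every ordering of the coordinates. Listing a subset $V$ first, we obtain
$$I(Y_V;T)=|V|I_0+o(n)\quad\text{uniformly in }V\subseteq\{1,\dots,n\}.\tag{13}$$

Fix $\varepsilon\in(0,\frac12)$ with $p(x|y)\ge2\varepsilon p(x)$ for all $x,y$. The channel $Y_0\to X_0$ then factors through an erasure channel with erasure probability $2\varepsilon$. In particular, $\varrho^2\le1-2\varepsilon$ in (F4). We may also realize the source as $Y_k\to\tilde Y_k\to X_k$, where $\tilde Y_k$ is $Y_k$ erased independently with probability $\varepsilon$.

Let $\mathcal G_k=(T,Y^{<k},\tilde Y^{>k},X^{-k})$. Given its other entries, $X^{-k}$ is independent of $Y_k$. The chain rule, followed by (13) for the full set and for the unerased set, gives
$$\varepsilon\sum_kI(Y_k;\mathcal G_k)=I(Y;T|\tilde Y)=I(Y;T)-I(\tilde Y;T)=\varepsilon nI_0+o(n).$$
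Thus $\sum_kI(Y_k;\mathcal G_k|T_k)=o(n)$. By Pinsker's inequality,
$$\eta_k^2:=\mathbb E\big|P(Y_k=\cdot\,|\mathcal G_k)-q_{t_k}\big|^2\quad\text{satisfies}\quad\sum_k\eta_k^2=o(n).\tag{14}$$

Applying Pinsker's inequality also to the second sum in (11), we get
$$P(X_k=\cdot\,|\mathcal G_k)\approx\bar q_{t_k}\approx P(X_k=\cdot\,|T_k)\approx P(X_k=\cdot\,|T,X^{<k}).$$
Among functions of $(T,X^{-k})$, the best $L^2$ approximation to the first vector is $P(X_k=\cdot\,|T,X^{-k})$. The last vector is one such function. Therefore
$$P(X_k=\cdot\,|T,X^{-k})\approx\bar q_{t_k}.\tag{15}$$

**Step 2: the information density is nearly additive.** Put $F=\iota(X;T)-\sum_kg_{t_k}(X_k)$. Given $Z$, its dependence on $X_k$ is entirely through the term
$$\log P(X_k|T,X^{-k})-\log\bar q_{t_k}(X_k).$$
Both probabilities are at least $\min_{x,y}p(x|y)>0$. So (F3) and (15) give $\mathbb E\operatorname{Var}(F|Z)=o(n)$. With $e_k=e(X_k,Y_k,t_k)$ and $R_n=n^{-1/2}\sum_ke_k$, it follows that
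$$\iota(X;T)=\sqrt nR_n+\sum_ka(X_k)+(\text{a function of }Z)+o_{L^2}(\sqrt n).\tag{16}$$

**Step 3: neither side can predict $R_n$.** We show that for each real $v$,
$$\mathbb E[e^{\mathrm ivR_n}|Z]\to e^{-v^2\sigma^2/2}\quad\text{and}\quad\mathbb E[e^{\mathrm ivR_n}|X]\to e^{-v^2\sigma^2/2}\quad\text{in }L^1.\tag{17}$$

By linear independence of the atoms, there is a function $\chi$ with $\sum_yq_t(y)\chi(y)=\mathbb E[e^2|T_0=t]$ for all $t$. Given $(T,X^{<k},Y^{<k})$, the bounded variable $e_k^2-\chi(Y_k)$ has mean $O(|Q_k-q_{t_k}|)$. The laws of large numbers for martingales and for i.i.d. sums give $\frac1n\sum_ke_k^2\to\mathbb E\chi(Y_0)=\sigma^2$ in probability.

Put $\Pi_k=\prod_{l\le k}(1+\mathrm ive_l/\sqrt n)$. These products are uniformly bounded, and expanding the logarithm gives
$$\Pi_n-e^{\mathrm ivR_n+v^2\sigma^2/2}\to0\quad\text{in }L^1.$$
Given $Z$, the $e_k$ are independent and centered, so $\mathbb E[\Pi_n|Z]=1$. This proves the first limit in (17).

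For the second limit, we replace $\tilde Y$ by $X$ one coordinate at a time. Let $\|\cdot\|$ be the $L^2$ norm, and put
$$M_k=\mathbb E[\Pi_k|X^{\le k},\tilde Y^{>k}],\qquad O_k=(X^{<k},\tilde Y^{>k}).$$
Then $M_0=1$ and $M_n=\mathbb E[\Pi_n|X]$. The triple $(Y_k,\tilde Y_k,X_k)$ is independent of $O_k$. Decompose
$$\mathbb E[\Pi_{k-1}|O_k,Y_k]=f_0(O_k)+f_1(O_k,Y_k),\qquad\mathbb E[f_1|O_k]=0.$$
Given $(O_k,Y_k)$, the pair $(\tilde Y_k,X_k)$ is independent of $\Pi_{k-1}$. Hence
$$\|M_{k-1}\|^2=\|f_0\|^2+(1-\varepsilon)\|f_1\|^2,\qquad M_k=f_0+\mathbb E[f_1|O_k,X_k]+\frac{\mathrm iv}{\sqrt n}f_2,$$
where $f_2=\mathbb E[\Pi_{k-1}e_k|O_k,X_k]$. The last two terms of $M_k$ have mean zero given $O_k$. The first of them has norm at most $\sqrt{1-2\varepsilon}\,\|f_1\|$.

To bound $f_2$, put $u_x(y,t)=e(x,y,t)p(x|y)/p(x)$. Then
$$f_2(O_k,x)=\mathbb E[\Pi_{k-1}u_x(Y_k,t_k)|O_k].$$
By linear independence again, choose $\chi_x$ with
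$$\sum_yq_t(y)\big(u_x(y,t)-\chi_x(y)\big)=0\quad\text{for all }t.$$
Averaging over $t$ gives $\mathbb E\chi_x(Y_0)=\mathbb E[e|X_0=x]=0$.

The variables $\Pi_{k-1}$, $t_k$ and $O_k$ are functions of $\mathcal G_k$. Conditioning on $\mathcal G_k$ shows that replacing $u_x$ by $\chi_x$ changes $f_2$ by $O(\eta_k)$ in norm. The resulting expression equals $\mathbb E[f_1\chi_x(Y_k)|O_k]$. Thus $\|f_2\|=O(\|f_1\|+\eta_k)$.

For large $n$, with constants independent of $k$ and $n$, we conclude that
$$\|M_k\|^2\le\|f_0\|^2+\Big(\big(\sqrt{1-2\varepsilon}+\tfrac{C_1}{\sqrt n}\big)\|f_1\|+\tfrac{C_1\eta_k}{\sqrt n}\Big)^2\le\|M_{k-1}\|^2+\frac{C_2\eta_k^2}n.$$
The last step uses Young's inequality and the gap between $1-2\varepsilon$ and $1-\varepsilon$. By (14), $\|M_n\|^2\le1+o(1)$. Since $\mathbb EM_n=1$, we have $M_n\to1$ in $L^2$. This proves (17).

**Step 4: passage to the limit.** Take a subsequence realizing the lower limit in (12), which we may assume finite. Choose $r$ within $1$ of optimal. By (16),
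$$\frac{\iota(X;T)-r(X)}{\sqrt n}=R_n+A_n(X)+B_n(Z)+o_{L^1}(1).$$
Here $\mathbb E|A_n+B_n|=O(1)$, and we shift a constant so that $A_n$ has median zero.

Let $X^\sharp$ be a conditionally independent copy of $X$ given $Z$. For every set $E$, (F4) gives
$$P(X\in E,X^\sharp\notin E)=\mathbb E\operatorname{Var}(\mathbf 1_E(X)|Y)\ge\varepsilon\min\{P(X\in E),P(X\notin E)\}.$$
Integrating over the level sets of $A_n$,
$$2\varepsilon\,\mathbb E|A_n|\le\mathbb E|A_n(X)-A_n(X^\sharp)|\le2\,\mathbb E|A_n+B_n|.$$
So $A_n$ and $B_n$ are bounded in $L^1$.

Along a further subsequence, $(R_n,A_n,B_n)$ converges in law to an integrable triple $(R,A,B)$. By (17), $R\sim\mathcal N(0,\sigma^2)$ is independent of $A$, and separately independent of $B$.

Let $\xi=\lambda$ if $R>\sigma z_\lambda$, and $\xi=-1$ otherwise. Then $\mathbb E\xi=0$ and $\psi(z)\ge\xi z$ for all $z$. Fatou's lemma gives
$$\liminf_n\Phi(T)/\sqrt n\ge\mathbb E\psi(R+A+B)\ge\mathbb E[\xi(R+A+B)]=\mathbb E[\xi R]=c_\lambda\sigma.$$
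This proves (12).

**Conclusion of (b).** A joint solution has $\alpha d\le\Gamma=O(\sqrt n)$, so (12) applies to $\hat T$. Lemma 1 and the upper bound give $\Gamma=c_\lambda\sigma\sqrt n+o(\sqrt n)$ and $d=o(\sqrt n)$.

Let $(h_1,h_2)$ be any limit point of $n^{-1/2}\big(H(X|\hat U,\hat T),\,I(\hat U;\hat T)\big)$. Lemma 1 and (12) hold with any $\mu>0$ in place of $\lambda$. So $h_1+\mu h_2\ge\sigma c_\mu$ for all $\mu>0$, with equality at $\mu=\lambda$. Differentiating there gives $h_2=\sigma\mathbb E(\zeta-z_\lambda)_+$, and then $h_1=\sigma\mathbb E(z_\lambda-\zeta)_+$.

#### Part (c)

For $T^*$, every term in (11) vanishes, in every ordering. Listing $k$ first shows that $P(Y_k=\cdot\,|T^*)$ is an atom $q_{t_k}$ and that $I(Y_k;T^*)=I_0$. Also $I(Y;T^*)=nI_0$, so the $Y_k$ are independent given $T^*$.

The posterior of $Y$ is therefore $\bigotimes_kq_{t_k}$. These tensors are linearly independent and average to $p_Y^{\otimes n}$, which forces the $t_k$ to be i.i.d. with law $\pi$. Thus $T^*$ has the same information densities as the product of $n$ copies of $T_0$. The same argument applies to $S^*$.

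In particular, $\delta_c/n$ is constant. It is positive because $I(X_0;T_0)\le I(Y_0;T_0)<I(X_0;Y_0)$.

Now $\iota(X;S^*)$ and $\iota(X;Y)$ each have variance $O(n)$, and the mean of the second exceeds that of the first by a positive multiple of $n$. Choose the constant $r$ midway between these means. Chebyshev's inequality gives $\Phi(Y,S^*)=O(1)$, so $G(Y,S^*)=O(1)$ by Lemma 1. Likewise $G'(X,T^*)=O(1)$. Equation (2) and part (b) complete the proof. ∎

### C.5 Proof of Theorem 5

Fix $\varepsilon>0$ small enough that
$$(1+\beta)\varepsilon\le\tfrac\beta4,\qquad(1+\lambda)\varepsilon\le\tfrac\alpha2,\qquad\varepsilon\le\tfrac{\alpha\beta}4,\qquad\max(\lambda,\lambda^{-1})\,\varepsilon\le\tfrac12-\varepsilon.$$
Let $(E,F)$ be bits with $P(0,1)=P(1,0)=\varepsilon$ and $P(0,0)=P(1,1)=\frac12-\varepsilon$. Let $W$ be an independent uniform variable on $N$ symbols. If $E=F=0$, let $\tilde W$ be a fresh uniform symbol; otherwise let $\tilde W=W$. Put $X=(E,W)$, $Y=(F,\tilde W)$ and $h=\log N$.

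This source is symmetric. Conditioning on the two bits changes any mutual information by at most $\log4$. All $O(1)$ terms below are uniform in $N$ and in the encoders.

**The step-by-step value.** For an encoder $T$, define $x_f=I(\tilde W;T|F=f)/h\in[0,1]$. Then
$$I(Y;T)=\tfrac h2(x_0+x_1)+O(1),\qquad I(X;T)=h\big(\tfrac12x_1+\varepsilon x_0\big)+O(1).$$
The choice $x_0=0$, $x_1=1$ is feasible, so
$$L_*-L(T)\ge h\big(\tfrac12(1-x_1)+\tfrac\beta4x_0\big)-O(1).\tag{18}$$
Thus an optimal $T^*$ has $hx_0=O(1)$ and $h(1-x_1)=O(1)$, and symmetrically for $S^*$. Since $I(X;Y)=(\frac12+\varepsilon)h+O(1)$, we get $\delta_c=\varepsilon h+O(1)$.

Let $U$ reveal $X$ when $E=0$ and output a separate constant symbol when $E=1$. Then $H(X|U,Y)=0$ and $I(U;S^*)=O(1)$. Hence $\mathcal J^o(\theta^*)=\bar{\mathcal J}-O(1)$.

**The joint value.** For arbitrary $U,T$, put $u_e=I(W;U|E=e)/h$. Given $(E,F)$, the encoders $U,T$ are conditionally independent given $W$. This gives the following bounds, each conditional on the stated value of $(E,F)$.

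| $(E,F)$ | Bound | Available weight | Weight used |
|---|---|---|---|
| $(0,0)$ | $H(W\mid U,T)=(1-u_0)h$ | $\frac12-\varepsilon$ | $\lambda\varepsilon$ |
| $(1,0)$ | $H(W\mid U,T)\ge(1-u_1-x_0)h$ | $\varepsilon$ | $\varepsilon$ |
| $(0,1)$ | $I(U;T)\ge(u_0+x_1-1)h$ | $\lambda\varepsilon$ | $\lambda\varepsilon$ |
| $(1,1)$ | $I(U;T)\ge(u_1+x_1-1)h$ | $\lambda(\frac12-\varepsilon)$ | $\varepsilon$ |

The left sides are nonnegative, so reducing the weights preserves a lower bound. In the weighted sum, $u_0$ and $u_1$ cancel:
$$H(X|U,T)+\lambda I(U;T)\ge\varepsilon h\big((1+\lambda)x_1-x_0\big)-O(1).$$
Adding $\alpha$ times (18) and using the choice of $\varepsilon$ gives $\Gamma\ge(1+\lambda)\varepsilon h-O(1)$. The same holds for $\Gamma'$. By (2), the loss is at least $2(1+\lambda)\delta_c-O(1)$. Letting $N\to\infty$ completes the proof. ∎
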